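\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\title{Generalized AKM with Rough Controls:\\ Sharp Smoothness Thresholds for Variance Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Del Prato, Korobka, and Zacchia (2026) obtain asymptotic normality of leave-out variance components when the unknown control function has more derivatives than arguments, $s>d$, and is approximated by a short series. We prove that $s>d/2$ suffices for the same estimator and that the number of series terms may be proportional to the sample size. For a component bounded away from zero, no estimator can lower this threshold. We then find the minimax rate and the exact threshold over well-connected designs, as functions of the size and rank of the component. The answer changes at leverage one half. Below it, the threshold can fall to $d/4$. Above it, heteroskedasticity can be exactly confounded with a rough control function, the rate has an additional term, and the threshold never falls below $d/3$.
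\end{abstract}

{\small\textit{JEL codes:} C13, C14, C23, J31}

\section{Introduction}

How smooth must the effect of observed characteristics be for a wage decomposition to support inference? The decomposition of Abowd, Kramarz, and Margolis (1999), known as AKM, reports quadratic forms in worker and firm effects. Kline, Saggio, and S{\o}lvsten (2020), hereafter KSS, estimate them without bias when errors are heteroskedastic and controls enter linearly. Del Prato, Korobka, and Zacchia (2026), hereafter DKZ, replace the linear controls by an unknown function of $d$ covariates with $s$ derivatives, approximated by $k$ series terms. Their limit theorems require $n^{d/s}\ll k\ll n$, and hence $s>d$. They attribute this requirement to the quadratic target and leave its necessity open. They also leave open the case where $k$ is proportional to $n$.

We settle both questions. The limit theorems hold as soon as $k\gg n^{d/(2s)}$, and the leverage bound that DKZ already impose is the only upper limit on $k$. Thus $s>d/2$ is enough. With the four continuous covariates of their application, three derivatives replace five. At any given smoothness, the required number of series terms falls to its square root.

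The new threshold cannot be lowered. On any mobility network with well-spaced covariates, a change of order $n^{-s/d}$ in the fixed effects can be absorbed exactly by the control function. When $s\le d/2$, no estimator therefore has a centered normal limit at the root-$n$ rate throughout the model.

Small components behave differently, and they are the ones that matter when testing whether a source of dispersion is present at all. Consider a component of rank $r$ and size at most $\tau$, in well-connected designs whose leverages are at most $c\ne1/2$. We show that the minimax root mean squared error has exact order
\[
\min\Big\{\tau,\ \sqrt{\frac{\tau}{n}}+\frac{\sqrt r}{n}+n^{-s/d}\Big(\sqrt\tau+\frac rn\,\one\{c>1/2\}\Big)\Big\}.
\]
A normal limit at the rate available with known controls is attainable exactly when the part involving $n^{-s/d}$ is negligible.

The indicator in this formula is our main finding on the limits of estimation. Leverage below one half is a familiar sufficient condition for one particular heteroskedasticity correction to exist. With an unknown control function it becomes a boundary for all estimators. For every $c>1/2$ we construct a two-period AKM design, and two priors that generate exactly the same distribution of wages, such that the component is zero under one prior and of order $n^{-s/d}r/n$ under the other. This is the relevant case for short panels, since the observations of a worker seen twice have leverage at least one half.

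\paragraph{Roadmap.}
Section \ref{sec:setup} states the model and reviews earlier work. Sections \ref{sec:finite}--\ref{sec:lim} bound the approximation bias and derive consistency and limiting distributions. Section \ref{sec:opt} gives the minimax rates and thresholds. All proofs are in the appendix, and none relies on the results of DKZ.

\section{Setup}\label{sec:setup}

\subsection{Model and parameter of interest}
The model is that of DKZ,
\begin{equation}\label{model}
y_i=x_i'\beta+f(z_i)+e_i,\qquad i=1,\dots,n.
\end{equation}
The vectors $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^d$ are fixed. The errors are independent, with mean zero and unknown variances $\sigma_i^2$. The target is $\theta:=\beta'A\beta$, where $A$ is known, symmetric, and of rank $r\ge1$. Everything except $d$ may change with $n$. In vector form, $y=\mu+e$ with $\mu:=X\beta+F$ and $F_i:=f(z_i)$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on the constants in the stated assumptions.

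\subsection{Examples}
\begin{exa}[Generalized AKM]
Worker $j$ in period $t$ earns $y_{jt}=a_j+\psi_{\mathrm{firm}(j,t)}+f(z_{jt})+e_{jt}$. The variance of the worker effects $a_j$, the variance of the firm effects $\psi$, and their covariance are quadratic forms in $\beta=(a',\psi')'$.
\end{exa}

\begin{exa}[Between-group components]\label{ex:between}
Form $r+1$ disjoint groups, such as industries or locations. Let $\bar\psi_g$ and $\bar a_g$ be the mean firm effect and the mean worker effect in group $g$. Their variances across groups, $\theta_\psi$ and $\theta_a$, have rank $r$. When each group is one firm, $\theta_\psi$ is a variance of firm effects and $\theta_a$ measures the segregation of workers, as in Song et al.\ (2019).
\end{exa}

\subsection{Why existing results do not settle the question}

\paragraph{Leave-out estimation.}
KSS work with an exactly linear mean. So do Koles\'ar, Min, Wang, and Zhang (2026), who allow clusters of growing size and remark that a negligible approximation error could be accommodated. DKZ give an explicit condition by bounding the approximation remainder in absolute terms. We compare that remainder with the standard deviation of the estimator, and show that the comparison is sharp.

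\paragraph{Semiparametric series.}
Donald and Newey (1994), Cattaneo, Jansson, and Newey (2018a, 2018b), and Jochmans (2022) study a fixed number of slopes. The last three papers allow proportionally many controls, and our fixed-rank theorem is close to them in spirit. Armstrong and Koles\'ar (2021) find a barrier at $d/2$ for inference on average treatment effects conditional on the covariates. Proposition \ref{prop:all} is its counterpart for variance components.

\paragraph{Quadratic-functional estimation.}
The classical threshold for a quadratic functional is $d/4$ (Bickel and Ritov 1988; Donoho and Nussbaum 1990). That literature has neither many fixed effects nor unrestricted variances. Wang, Brown, Cai, and Levine (2008) show that a rough mean obstructs variance estimation at order $n^{-2s/d}$, for $d=1$. We borrow their use of bounded priors with normal moments. In our model the rough mean interacts with the fixed effects, and the obstruction has the larger order $n^{-s/d}$.

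\section{Finite-sample properties}\label{sec:finite}

Let $P_k\in\mathbb R^{n\times k}$ hold the series terms, and suppose that $W:=(X,P_k)$ has full column rank. Let $P_W$ project onto its columns and put $M:=I_n-P_W$. Write $\tilde X$ for the residual from regressing $X$ on $P_k$, and define
\[
S_{xx}:=\tilde X'\tilde X,\qquad \hat\beta:=S_{xx}^{-1}\tilde X'y,\qquad B:=\tilde XS_{xx}^{-1}AS_{xx}^{-1}\tilde X'.
\]
The matrices $B$ and $\tilde A:=S_{xx}^{-1/2}AS_{xx}^{-1/2}$ have the same nonzero eigenvalues $\lambda_1,\dots,\lambda_r$, which we order by decreasing absolute value. The estimator of DKZ is
\[
\hat\theta:=\hat\beta'A\hat\beta-\sum_iB_{ii}\hat\sigma_i^2,\qquad \hat\sigma_i^2:=y_i(My)_i/M_{ii}.
\]
Equivalently, $\hat\theta=y'Cy$, where
\[
C:=B-\tfrac12(DM+MD),\qquad D:=\diag(B_{ii}/M_{ii}).
\]
We keep their conditions on errors, leverage, and boundedness.

\begin{assum}[Data-generating process]\label{as}
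(i) $\max_i(\E[e_i^4]+\sigma_i^{-2})=O(1)$; (ii) $\max_iP_{W,ii}\le c$ for a constant $c<1$; (iii) $\|\mu\|_\infty=O(1)$.
\end{assum}

When $c<1/2$, we also use the Hadamard correction of Hartley, Rao, and Kiefer (1969) and Rao (1970):
\[
\hat\theta_H:=y'C_Hy,\qquad C_H:=B-MD_HM.
\]
Here $D_H$ is the diagonal matrix that solves $\sum_jM_{ij}^2D_{H,jj}=B_{ii}$ for all $i$. Its existence for $c<1/2$ is due to Horn and Horn (1975).

Let $\alpha$ be the least squares coefficient of $F$ on $P_k$, and set
\[
u:=F-P_k\alpha,\qquad \delta:=\|u\|,\qquad \mu_0:=X\beta+P_k\alpha=\mu-u.
\]
DKZ assume a mean squared approximation error of order $k^{-2\alpha_f}$, where $\alpha_f=s/d$ for standard bases. This gives $\delta^2=O(nk^{-2\alpha_f})$, and their growth condition $n=o(k^{\alpha_f})$ then forces $\delta=o(n^{-1/2})$. Our bounds depend on
\begin{equation}\label{Delta}
\Delta_H:=\delta\|B\mu_0\|+|\lambda_1|\delta^2,\qquad
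\Delta:=\Delta_H+\delta\Big(\sum_iB_{ii}^2\Big)^{1/2}.
\end{equation}
The two terms of $\Delta_H$ are already present in the plug-in form. The last term of $\Delta$ comes from the leave-out variance estimates. If $A$ is positive semi-definite, then $\|B\mu_0\|^2\le\lambda_1\mu_0'B\mu_0=\lambda_1\theta$.

\begin{lem}\label{lem:bias}
Under Assumption \ref{as}, the variance $V:=\var[\hat\theta]$ and the bias satisfy
\begin{gather*}
|\E[\hat\theta]-\theta|\lesssim\Delta\lesssim(\delta+\delta^2)\sqrt V,\\
\|B\|_F\lesssim\sqrt V\lesssim\|B\mu_0\|+\|B\|_F+|\lambda_1|\delta.
\end{gather*}
If $c<1/2$, the same bounds hold for $\hat\theta_H$ and its variance, with $\Delta_H$ in place of $\Delta$.
\end{lem}

The intuition is that approximation error and noise enter the estimator through the same matrix. A design that amplifies one also amplifies the other, so $\delta\to0$ makes the bias negligible on every network and for every target.

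\section{Consistency}\label{sec:cons}

\begin{lem}\label{lem:cons}
Suppose that Assumption \ref{as} holds, $A$ is positive semi-definite, $\theta=O(1)$, and $\tr(\tilde A^2)\to0$. If $\delta^2(\lambda_1+\sum_iB_{ii}^2)\to0$, then $\E[(\hat\theta-\theta)^2]\to0$.
\end{lem}

The last condition holds whenever $\delta=O(1)$. If $\lambda_1=O(1/n)$, it holds whenever $\delta^2/n\to0$, because $\sum_iB_{ii}^2\le n\lambda_1^2$. In that case any $\alpha_f>0$ and any $k\to\infty$ give consistency.

\section{Limiting distributions}\label{sec:lim}

Both theorems in this section apply when $\delta\to0$, and so when $n=o(k^{2\alpha_f})$. This is compatible with $k\le n$ exactly when $\alpha_f>1/2$. Neither theorem needs $k=o(n)$ or $k=o(p)$.

\subsection{Fixed rank}
Write $\tilde A=Q\diag(\lambda_1,\dots,\lambda_r)Q'$ with $Q'Q=I_r$, and let $v_i'$ be row $i$ of $\tilde XS_{xx}^{-1/2}Q$. Define $\hat b:=\sum_iv_iy_i$, $b:=Q'S_{xx}^{1/2}\beta$, and $\widehat{\var}[\hat b]:=\sum_iv_iv_i'\hat\sigma_i^2$.

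\begin{thm}\label{thm:fixed}
Suppose that Assumption \ref{as} holds, $r$ is fixed, $\max_i\|v_i\|\to0$, and $\delta\to0$. Then
\begin{enumerate}
\item[(i)] $\var[\hat b]^{-1/2}(\hat b-b)\dto\mathcal N(0,I_r)$;
\item[(ii)] $\var[\hat b]^{-1}\widehat{\var}[\hat b]\pto I_r$;
\item[(iii)] $\hat\theta=\sum_\ell\lambda_\ell(\hat b_\ell^2-\var[\hat b_\ell])+o_p(\sqrt V)$.
\end{enumerate}
\end{thm}

\subsection{Growing rank}

\begin{thm}\label{thm:clt}
Suppose that Assumption \ref{as} holds and
\[
\text{(i) }\|C\mu_0\|_\infty^2=o(V),\qquad
\text{(ii) }\frac{\lambda_1^2}{\sum_\ell\lambda_\ell^2}\to0,\qquad
\text{(iii) }\Delta=o(\sqrt V).
\]
Then $V^{-1/2}(\hat\theta-\theta)\dto\mathcal N(0,1)$, and
\begin{equation}\label{V0}
V=(1+o(1))\Big\{4\sum_i(C\mu_0)_i^2\sigma_i^2+2\sum_{i\ne j}C_{ij}^2\sigma_i^2\sigma_j^2\Big\}.
\end{equation}
Condition (iii) holds whenever $\delta\to0$. If $c<1/2$, the same statements hold for $\hat\theta_H$ and its variance, with $C_H$ and $\Delta_H$ in place of $C$ and $\Delta$.
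\end{thm}

This contains the growing-rank theorem of DKZ. In their notation $2(C\mu_0)_i=2\tilde w_i'\gamma-\check w_i'\gamma$, so their first condition implies (i), and their second is (ii). They conjecture that a further variance term appears when $k$ is proportional to $n$. By \eqref{V0}, nothing has to be added to the fixed-design variance formula: the cost of estimating many series coefficients is already contained in $C$.

The argument also covers dependence within worker--firm matches.

\begin{coro}\label{cor:cluster}
Let the errors be independent across clusters of bounded size, with mean zero, bounded fourth moments, and covariance eigenvalues bounded away from zero. Let $C_*$ be a symmetric matrix whose within-cluster blocks vanish and which satisfies $W'C_*W=W'BW$. Put $V_*:=\var[y'C_*y]$. If $\delta\to0$ and $\|C_*\mu_0\|_\infty+\|C_*\|=o(\sqrt{V_*})$, then $V_*^{-1/2}(y'C_*y-\theta)\dto\mathcal N(0,1)$.
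\end{coro}

The leave-cluster-out estimator has $C_*=B-(D_*M+MD_*')/2$, where $D_*$ is block diagonal with blocks $B_{gg}M_{gg}^{-1}$.

\section{Optimal rates and thresholds}\label{sec:opt}

From here on $z_i\in[0,1]^d$. Fix $s>0$ and put $\underline s:=\lceil s\rceil-1$. Let $\mathcal H^s$ consist of the functions with $f(0)=0$ whose derivatives of orders $0,\dots,\underline s$ are bounded by one, and whose derivatives of order $\underline s$ are H\"older with exponent $s-\underline s$ and constant one. The restriction $f(0)=0$ fixes the level of $f$, which worker effects would otherwise absorb.

The parameter space $\Theta$ consists of all $\beta$, $f$, and laws of independent mean-zero errors such that
\[
\|X\beta\|_\infty\le1,\qquad f\in\mathcal H^s,\qquad \sigma_i^2\ge1/2,\qquad \E[e_i^4]\le16.
\]
Call an estimator $\check\theta$ \emph{asymptotically normal at rate $\omega_n$} on a parameter space if, along every sequence in that space, $(\check\theta-\theta)/\varsigma_n\dto\mathcal N(0,1)$ for some positive constants $\varsigma_n=O(\omega_n)$.

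\subsection{Components bounded away from zero}

\begin{prop}\label{prop:all}
Let $X$ and $A$ be arbitrary, and fix $c_1\in(0,1]$. Suppose that the points $0,z_1,\dots,z_n$ are at least $c_1n^{-1/d}$ apart, and that some $\beta^*$ satisfies $\|X\beta^*\|_\infty\le1$ and $|\beta^{*\prime}A\beta^*|\ge c_1$. Then two points of $\Theta$ generate the same law of $y$ while their values of $\theta$ differ by $\gtrsim n^{-s/d}$. If $s\le d/2$, no estimator is asymptotically normal at rate $n^{-1/2}$ on $\Theta$.
\end{prop}

\subsection{Components of any size and rank}

For $0<\tau\le1$, let $\Theta(\tau)$ be the part of $\Theta$ where $\theta\le\tau$. Call a design $(X,z,P_k,A)$ \emph{regular}, with constants $c$ and $K$, if
\begin{enumerate}
\item[(R1)] $W$ has full column rank and $\max_iP_{W,ii}\le c$;
\item[(R2)] $A$ has rank $r$, all $\lambda_\ell$ lie in $[1/(Kn),K/n]$, and $\max_iB_{ii}\le Kr/n^2$;
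\item[(R3)] $\delta^2\le Kn^{1-2s/d}$ for every $f\in\mathcal H^s$.
\end{enumerate}
Condition (R2) is the sense in which the design is well connected. Every direction of the target is well identified, and no $B_{ii}$ is much larger than the average. Condition (R3) is what piecewise polynomials deliver when $k$ is proportional to $n$. Define
\[
\omega_n:=\sqrt{\frac\tau n}+\frac{\sqrt r}{n},\qquad
\eta_n:=n^{-s/d}\Big(\sqrt\tau+\frac rn\,\one\{c>1/2\}\Big).
\]
The first is the sampling error that remains when $f$ is known. Let $\hat\theta_c$ denote $\hat\theta$ if $c>1/2$ and $\hat\theta_H$ if $c<1/2$.

\begin{thm}\label{thm:rate}
Fix $s$, $d$, and $c\in(0,1)$ with $c\ne1/2$. There are an integer $N$ and a constant $K_0$ such that, for each fixed $K\ge K_0$,
\[
\sup_{\text{regular designs}}\ \inf_{\check\theta}\ \sup_{\Theta(\tau)}\ \E[(\check\theta-\theta)^2]^{1/2}\ \asymp\ \min\{\tau,\ \omega_n+\eta_n\},
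\]
uniformly over $r\ge1$, $\tau\in(0,1]$, and multiples $n$ of $N(r+1)$. The infimum is over all estimators. The upper bound holds for every $n$ and is attained by $\hat\theta_c$ truncated to $[0,\tau]$.
\end{thm}

If $\tau<\sqrt r/n$, reporting zero is rate optimal. In the remaining range we have an exact criterion for a normal limit.

\begin{thm}\label{thm:iff}
In the setting of Theorem \ref{thm:rate}, let $r\to\infty$ and $\sqrt r/n\le\tau\le1$.
\begin{enumerate}
\item[(a)] Suppose that $\eta_n/\omega_n\to0$. Along every sequence of regular designs and points of $\Theta(\tau)$ for which $\hat\theta_c$ satisfies condition (i) of Theorem \ref{thm:clt},
\[
\var[\hat\theta_c]^{-1/2}(\hat\theta_c-\theta)\dto\mathcal N(0,1),\qquad \var[\hat\theta_c]=O(\omega_n^2).
\]
\item[(b)] Suppose that $\eta_n/\omega_n\not\to0$. There is a sequence of regular AKM designs on which condition (i) holds throughout $\Theta(\tau)$, and yet no estimator is asymptotically normal at rate $\omega_n$ on $\Theta(\tau)$.
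\end{enumerate}
\end{thm}

To read the criterion as a smoothness threshold, let $r\asymp n^\rho$ and $\tau\asymp n^{-\kappa}$, with $0<\rho\le1$ and $0\le\kappa\le1-\rho/2$. Comparing exponents shows that $\eta_n/\omega_n\to0$ if and only if
\[
\frac sd>
\begin{cases}
\min\big\{\tfrac12,\ 1-\tfrac{\rho+\kappa}2\big\}, & c<1/2,\\[4pt]
\max\Big\{\tfrac\rho2,\ \min\big\{\tfrac12,\ 1-\tfrac{\rho+\kappa}2\big\}\Big\}, & c>1/2.
\end{cases}
\]
For $\kappa=0$, both lines equal $1/2$. In particular, the case $s=d/2$ shows that $\delta\to0$ in Theorem \ref{thm:clt} cannot be weakened to $\delta=O(1)$. For $r\asymp n$ and $\tau\asymp n^{-1/2}$, the threshold jumps from $d/4$ to $d/2$ as $c$ crosses one half. The smallest threshold with $c>1/2$ is $d/3$, reached at $\rho=\kappa=2/3$.

The additional term is caused by the unknown variances. If they were known, $y'By-\sum_iB_{ii}\sigma_i^2$ would have bias at most $2\Delta_H$ at any leverage.

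\begin{rem}
The lower bounds concern inference conditional on the covariates, as in KSS and DKZ. With random covariates, smoothness of their distribution can substitute for smoothness of $f$ (Donald and Newey 1994). Theorem \ref{thm:rate} is a worst case over regular designs, and a particular design may permit a faster rate.
\end{rem}

\section{Conclusions}

The leave-out estimator needs half the smoothness previously assumed, and it tolerates a series as long as the leverage bound allows. For components bounded away from zero, $s>d/2$ is the best possible condition. For small components, the exact threshold depends on rank, size, and whether leverage can exceed one half.

Two questions remain outside these results. Theorem \ref{thm:rate} does not cover the boundary $c=1/2$. And, like DKZ, we normalize the growing-rank limit by the true variance, so feasible standard errors in that case require a separate argument.

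\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Abowd, J., F. Kramarz, and D. Margolis. 1999. High wage workers and high wage firms. \emph{Econometrica} 67.

Armstrong, T., and M. Koles\'ar. 2021. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89.

Bickel, P., and Y. Ritov. 1988. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

Cattaneo, M., M. Jansson, and W. Newey. 2018a. Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34.

Cattaneo, M., M. Jansson, and W. Newey. 2018b. Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113.

Del Prato, F., Y. Korobka, and P. Zacchia. 2026. Generalized AKM: flexible controls and interactions in wage decompositions. arXiv:2608.09686.

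Donald, S., and W. Newey. 1994. Series estimation of semilinear models. \emph{Journal of Multivariate Analysis} 50.

Donoho, D., and M. Nussbaum. 1990. Minimax quadratic estimation of a quadratic functional. \emph{Journal of Complexity} 6.

Hartley, H., J. N. K. Rao, and G. Kiefer. 1969. Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64.

Horn, S., and R. Horn. 1975. Comparison of estimators of heteroscedastic variances in linear models. \emph{Journal of the American Statistical Association} 70.

Jochmans, K. 2022. Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{Journal of the American Statistical Association} 117.

Kline, P., R. Saggio, and M. S{\o}lvsten. 2020. Leave-out estimation of variance components. \emph{Econometrica} 88.

Koles\'ar, M., P. Min, W. Wang, and Y. Zhang. 2026. Cluster-robust inference for quadratic forms. arXiv:2602.13537.

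Rao, C. R. 1970. Estimation of heteroscedastic variances in linear models. \emph{Journal of the American Statistical Association} 65.

Rotar', V. 1979. Limit theorems for polylinear forms. \emph{Journal of Multivariate Analysis} 9.

Song, J., D. Price, F. Guvenen, N. Bloom, and T. von Wachter. 2019. Firming up inequality. \emph{Quarterly Journal of Economics} 134.

Tsybakov, A. 2009. \emph{Introduction to Nonparametric Estimation}. Springer.

Wang, L., L. Brown, T. Cai, and M. Levine. 2008. Effect of mean on variance function estimation in nonparametric regression. \emph{Annals of Statistics} 36.
\par}

\appendix
\section{Proofs}

We begin with three auxiliary facts and then follow the order of the text. The first is a standard limit theorem. Versions appear in KSS and Koles\'ar et al.\ (2026), and the replacement argument follows Rotar' (1979).

\begin{lem}\label{lem:qf}
Let the errors be as in Corollary \ref{cor:cluster}, with covariance matrix $\Omega$. Let $L$ be symmetric with vanishing within-cluster blocks. Then $\E[y'Ly]=\mu'L\mu$ and
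\[
V_L:=\var[y'Ly]=4\mu'L\Omega L\mu+2\tr(L\Omega L\Omega)\asymp\|L\mu\|^2+\|L\|_F^2.
\]
If $\|L\mu\|_\infty+\|L\|=o(\sqrt{V_L})$, then $V_L^{-1/2}(y'Ly-\mu'L\mu)\dto\mathcal N(0,1)$.
\end{lem}

\begin{proof}
We have $y'Ly-\mu'L\mu=2\mu'Le+e'Le$. Each product in $e'Le$ involves two distinct clusters, which gives the moment formulas.

Replace the cluster errors $e_g$, one at a time, by independent normal vectors with the same mean and covariance. At step $g$ the statistic equals $T_g+2e_g'h_g$, where $h_g:=(L(\mu+e))_g$ and the pair $(T_g,h_g)$ is independent of $e_g$. By Taylor's theorem, this step changes the expectation of a smooth test function of the standardized statistic by $O(V_L^{-3/2}\E\|h_g\|^3)$. Put $I_i:=(L\mu)_i^2+\sum_jL_{ij}^2$. Bounded fourth moments and cluster sizes give $\E[(L(\mu+e))_i^4]\lesssim I_i^2$. The total change is therefore
\[
\lesssim V_L^{-3/2}\sum_iI_i^{3/2}\lesssim\max_i(I_i/V_L)^{1/2}\to0,
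\]
because $\sum_iI_i\lesssim V_L$ and $I_i\le\|L\mu\|_\infty^2+\|L\|^2$.

With normal errors, diagonalizing $\Omega^{1/2}L\Omega^{1/2}$ turns the statistic into $\sum_j\{a_j\zeta_j+\nu_j(\zeta_j^2-1)\}$. The $\zeta_j$ are independent standard normals, $\max_j|\nu_j|\lesssim\|L\|$, and $\sum_j(a_j^2+2\nu_j^2)=V_L$. The cumulant of order $m\ge3$ is
\[
2^{m-1}(m-1)!\sum_j\big(\nu_j^m+m\nu_j^{m-2}a_j^2/4\big)=O(\|L\|^{m-2}V_L)=o(V_L^{m/2}).
\]
The method of moments completes the proof.
\end{proof}

\begin{lem}\label{lem:bump}
There is $c_0=c_0(s,d)\in(0,1]$ with the following property. If finitely many points $0,z_1,z_2,\dots$ of $[0,1]^d$ are at least $h\le1$ apart and $|t_i|\le c_0h^s$, then some $f\in\mathcal H^s$ has $f(z_i)=t_i$ for all $i$.
\end{lem}

\begin{proof}
Take a smooth $\phi$ with $\phi(0)=1$ and support in the open ball of radius $1/2$, and let $f(z):=\sum_it_i\phi((z-z_i)/h)$. The supports are disjoint and exclude $0$. Derivatives of order $j\le\underline s+1$ are $\lesssim c_0h^{s-j}$. Those of order $\underline s$ therefore have increments
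\[
\lesssim c_0h^{s-\underline s}\min\{1,\|z-z'\|/h\}\le c_0\|z-z'\|^{s-\underline s}.
\]
Now choose $c_0$ small.
\end{proof}

\begin{lem}\label{lem:no}
Suppose that, along a subsequence, two finitely supported priors induce the same law of $y$. Suppose that the first is supported on points of the parameter space with $\theta=\theta_n^0$. Suppose that the second gives probability $1-o(1)$ to points of the parameter space with $\theta\ge\theta_n^0+\Gamma_n$, where $\Gamma_n\gtrsim\omega_n$. Then no estimator is asymptotically normal at rate $\omega_n$.
\end{lem}

\begin{proof}
Suppose that $\check\theta$ is such an estimator, and let $\pi_n$ be the probability of $\{\check\theta\le\theta_n^0\}$ under the common law. Some point in the first support gives this event probability at most $\pi_n$. The normal limit along these points implies $\liminf\pi_n\ge1/2$. Some point of the parameter space with $\theta\ge\theta_n^0+\Gamma_n$ gives the event probability at least $\pi_n-o(1)$. Along these points $\Gamma_n/\varsigma_n$ is bounded away from zero, so $\limsup\pi_n<1/2$. This is a contradiction.
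\end{proof}

\paragraph{Proof of Lemma \ref{lem:bias}.}
The matrix $C$ has zero diagonal. Since $MW=0$, $MB=0$, and $\tilde X'\mu_0=S_{xx}\beta$,
\begin{equation}\label{ident}
P_WCP_W=B,\qquad P_WC\mu_0=B\mu_0,\qquad \mu_0'C\mu_0=\theta.
\end{equation}
The leverage bound gives $\|D\|\lesssim|\lambda_1|$ and $\|D\|_F^2\lesssim\sum_iB_{ii}^2\le\|B\|_F^2$. Hence
\begin{equation}\label{norms}
\|C\|\lesssim|\lambda_1|,\qquad \|B\|_F\le\|C\|_F\lesssim\|B\|_F.
\end{equation}
Next, $C\mu_0=B\mu_0-MD(\mu-u)/2$. As $\|\mu\|_\infty$ is bounded,
\begin{equation}\label{Cmu}
\|C\mu_0\|\lesssim\|B\mu_0\|+\Big(\sum_iB_{ii}^2\Big)^{1/2}+|\lambda_1|\delta.
\end{equation}
By Lemma \ref{lem:qf}, the bias is $2u'C\mu_0+u'Cu$, and $\sqrt V\asymp\|C\mu_0+Cu\|+\|C\|_F$. Thus \eqref{norms} and \eqref{Cmu} give the bound on the bias and both bounds on $V$. By \eqref{ident},
\[
\|B\mu_0\|\le\|C\mu_0\|\le\|C\mu\|+\|C\|\delta\lesssim(1+\delta)\sqrt V.
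\]
Both $|\lambda_1|$ and $(\sum_iB_{ii}^2)^{1/2}$ are at most $\|B\|_F\lesssim\sqrt V$. It follows that $\Delta\lesssim(\delta+\delta^2)\sqrt V$.

Now let $c<1/2$. Since $\sum_jM_{ij}^2=M_{ii}$, the symmetric matrix $(M_{ij}^2)$ is diagonally dominant, with margin $M_{ii}(2M_{ii}-1)\ge(1-c)(1-2c)$ in row $i$. Its inverse is therefore bounded as an operator on both $\ell_\infty$ and $\ell_2$. This gives $\|D_H\|\lesssim|\lambda_1|$ and $\|D_H\|_F\lesssim\|B\|_F$. So $C_H$, which has zero diagonal, satisfies \eqref{ident} and \eqref{norms}. Repeat the argument with the identity $C_H\mu_0=B\mu_0$ in place of \eqref{Cmu}. \hfill$\square$

\paragraph{Proof of Lemma \ref{lem:cons}.}
Since $|\lambda_1|\delta\le\|B\|_F+|\lambda_1|\delta^2$, Lemma \ref{lem:bias} gives
\begin{equation}\label{rmse}
\E[(\hat\theta-\theta)^2]^{1/2}\lesssim\|B\mu_0\|+\|B\|_F+\Delta.
\end{equation}
Here $\lambda_1^2\le\|B\|_F^2=\tr(\tilde A^2)\to0$ and $\|B\mu_0\|^2\le\lambda_1\theta$. By \eqref{Delta}, every term tends to zero. \hfill$\square$

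\paragraph{Proof of Theorem \ref{thm:fixed}.}
Since $\sum_iv_iv_i'=I_r$, the eigenvalues of $\var[\hat b]$ are bounded above and away from zero. We have $\hat b-b=\sum_iv_ie_i+\sum_iv_iu_i$, and the second sum has norm at most $\delta$. Also $\sum_i\|v_i\|^4\le r\max_i\|v_i\|^2\to0$. Lyapunov's theorem gives (i).

For any $a\in\mathbb R^n$, put $D_a:=\diag(a_i/M_{ii})$. Then
\[
\sum_ia_i\hat\sigma_i^2=\mu'D_aMu+e'D_aMu+\mu'D_aMe+e'D_aMe.
\]
The first two terms have $L^2$ norm $\lesssim\delta\|a\|$, and the third has $L^2$ norm $\lesssim\|a\|$. The last has mean $\sum_ia_i\sigma_i^2$ and variance $\lesssim\|D_aM\|_F^2\lesssim\|a\|^2$. Hence
\[
\sum_ia_i(\hat\sigma_i^2-\sigma_i^2)=O_p\big((1+\delta)\|a\|\big).
\]
Taking $a_i=v_{i\ell}v_{i\ell'}$ proves (ii). The remainder in (iii) is $-\sum_iB_{ii}(\hat\sigma_i^2-\sigma_i^2)$, and $\sum_iB_{ii}^2\le\lambda_1^2\sum_i\|v_i\|^4=o(V)$. \hfill$\square$

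\paragraph{Proof of Theorem \ref{thm:clt}.}
By \eqref{norms}, condition (ii), and Lemma \ref{lem:bias}, we have $\|C\|\lesssim|\lambda_1|=o(\sqrt V)$. By (iii),
\[
\|C\mu-C\mu_0\|\lesssim|\lambda_1|\delta\le|\lambda_1|+|\lambda_1|\delta^2=o(\sqrt V).
\]
This and the variance formula of Lemma \ref{lem:qf} give \eqref{V0}. Together with (i), it also gives $\|C\mu\|_\infty=o(\sqrt V)$. Lemma \ref{lem:qf} now yields the normal limit around $\E[\hat\theta]$. By Lemma \ref{lem:bias}, the bias is $o(\sqrt V)$ under (iii), and $\delta\to0$ implies (iii). The proof for $\hat\theta_H$ is identical. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor:cluster}.}
Since $\mu_0'C_*\mu_0=\theta$, the bias is $2u'C_*\mu-u'C_*u$. By Lemma \ref{lem:qf}, this is $O((\delta+\delta^2)\sqrt{V_*})$. Moreover, $\|C_*\mu\|_\infty\le\|C_*\mu_0\|_\infty+\|C_*\|\delta=o(\sqrt{V_*})$, so the same lemma gives the limit. \hfill$\square$

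\paragraph{Proof of Proposition \ref{prop:all}.}
Let $t:=c_0c_1^sn^{-s/d}\le1$. Lemma \ref{lem:bump} supplies $f\in\mathcal H^s$ with $f(z_i)=t\,x_i'\beta^*$. With standard normal errors, $(\beta^*,0)$ and $((1-t)\beta^*,f)$ generate the same law. Their targets differ by $(2t-t^2)|\beta^{*\prime}A\beta^*|\ge c_1t$. If $s\le d/2$, Lemma \ref{lem:no} applies. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:rate}.}
Write $\epsilon:=n^{-s/d}$. The proof has five steps.

\medskip\noindent\textit{Step 1: upper bound.}
In a regular design,
\[
\delta\lesssim\sqrt n\,\epsilon,\qquad \|B\mu_0\|\lesssim\sqrt{\tau/n},\qquad \|B\|_F\asymp\sqrt r/n,\qquad \sum_iB_{ii}^2\lesssim r^2/n^3.
\]
Therefore
\begin{equation}\label{Dreg}
\Delta_H\lesssim\epsilon\sqrt\tau+\epsilon^2,\qquad \Delta\lesssim\epsilon\sqrt\tau+\epsilon^2+\epsilon r/n.
\end{equation}
By \eqref{rmse} and its analogue for $\hat\theta_H$, the truncated estimator has error $\lesssim\min\{\tau,\omega_n+\eta_n+\epsilon^2\}$. The term $\epsilon^2$ can be dropped, because either $\epsilon^2\le\epsilon\sqrt\tau$ or $\tau\le\epsilon\sqrt\tau$.

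\medskip\noindent\textit{Step 2: a regular AKM design.}
First let $c>1/2$. Choose an integer $q\ge\underline s+2$, and put $J:=q^d$ and $N:=4J$. A \emph{cell} consists of $J$ movers and $J$ stayers, each observed twice and each with a worker effect. In period 1, everyone has covariate $z=0$ and works at a reference firm, common to all cells, whose effect is normalized to zero. In period 2, the stayers remain there and the movers work at a firm specific to their cell.

There are $n/N$ cells. Assign each its own open cube from the grid of side $h:=\lceil(n/N)^{1/d}\rceil^{-1}$ on $[0,1]^d$. In a cube with lower corner $o$, the period-2 covariates are
\[
o+\frac hq\Big(j+\frac13\one\Big)\ \text{for movers},\qquad o+\frac hq\Big(j+\frac23\one\Big)\ \text{for stayers},\qquad j\in\{0,\dots,q-1\}^d.
\]
Distinct covariate values are at least $h/(3q)$ apart. By Lemma \ref{lem:bump}, there is a constant $c_2>0$ such that
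\begin{equation}\label{free}
\text{any period-2 values bounded by $c_2\epsilon$ are interpolated by some $f\in\mathcal H^s$.}
\end{equation}
For each cube, the basis contains the monomials in $(z-o)/h$ of degree at most $\underline s$, set to zero outside the cube. Taylor's theorem and $f(0)=0$ give (R3).

The matrix $W$ is block diagonal over cells, with identical blocks that do not depend on $n$. Each block has full column rank. Indeed, period 1 determines the worker effects. The stayers then determine the polynomial, since they form a product grid with $q>\underline s$ points per axis. Finally, the movers determine the firm effect.

Partialling out worker effects shows that both observations of worker $j$ have leverage $(1+\pi_j)/2$. Here $\pi_j$ is the leverage of $j$ in the regression, across the cell's $2J$ workers, on the mover indicator and the monomials. These regressors are bounded. As $q\to\infty$, their average Gram matrix converges to that of a Bernoulli$(1/2)$ variable and the monomials of an independent uniform vector, which is positive definite. Hence $\max_j\pi_j=O(1/J)$, and we fix $q$ large enough for (R1).

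If $c<1/2$, take $q=\underline s+2$ and repeat each row of the design $\lceil1/c\rceil$ times, multiplying $N$ accordingly. This gives (R1) and preserves (R3) and \eqref{free}.

Divide the cells into $G:=r+1$ groups of $m:=n/(NG)$ cells. Use either target from Example \ref{ex:between}, with $\bar\psi_g$ the mean effect of the group's destination firms and $\bar a_g$ the mean effect of its movers. In both cases the least squares estimator of the cell-level quantity has a fixed nonzero weight vector $w_0\in\mathbb R^N$. Therefore
\begin{equation}\label{Bform}
B=\frac1{Gm^2}\Big(I_G-\frac{\one\one'}G\Big)\otimes\one_m\one_m'\otimes w_0w_0'.
\end{equation}
Its $r$ nonzero eigenvalues equal $N\|w_0\|^2/n$, and its diagonal entries are $O(r/n^2)$. So (R2) holds, and both targets give regular designs for all large $K$.

In the remaining steps, $R$ denotes the maximal root mean squared error of an arbitrary estimator over $\Theta(\tau)$. We use the standard testing reduction (Tsybakov 2009, Chapter 2).

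\medskip\noindent\textit{Step 3: the terms present at every leverage.}
Take the target $\theta_\psi$, zero worker effects, and standard normal errors. Suppose that two priors on $\Theta(\tau)$ each make $\theta$ constant, that the two values differ by $\Gamma$, and that the induced laws are within total variation distance $1/2$. The test that picks the value closer to the estimate has two error probabilities, each at most $4R^2/\Gamma^2$. They sum to at least $1/2$, so $R\ge\Gamma/4$.

Let $\beta^*$ give every destination firm in group $g$ the effect $(-1)^g\sqrt\tau$. Its target lies in $[8\tau/9,\tau]$. For $t\in[0,1]$, replacing $\beta^*$ by $(1-t)\beta^*$ lowers the target by at least $8t\tau/9$.

With $f=0$ and $t=\min\{1,(n\tau)^{-1/2}\}$, the two mean vectors are within distance one, so the laws are within total variation distance $1/2$. This gives $R\gtrsim\min\{\tau,\sqrt{\tau/n}\}$.

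With $t=\min\{1,c_2\epsilon/\sqrt\tau\}$, property \eqref{free} supplies an $f$ that offsets the change exactly. The two laws then coincide, and the targets differ by $\gtrsim\min\{\tau,\epsilon\sqrt\tau\}$. This gives $R\gtrsim\min\{\tau,\epsilon\sqrt\tau\}$.

Next, let $f=0$ and $t^2=\min\{\tau,\sqrt r/n\}$. Form $\lfloor G/2\rfloor$ pairs of groups. Independently for each pair, give its two groups the firm effects $(t,-t)$ or $(-t,t)$ with equal probability. An unpaired group gets zero. Then $\theta$ is a constant in $[2t^2/3,t^2]$. Each random sign affects $n/(2G)$ observations, so the $\chi^2$ divergence from the law at $\beta=0$ satisfies
\[
1+\chi^2=\cosh\Big(\frac{nt^2}{2G}\Big)^{\lfloor G/2\rfloor}\le\exp\Big(\frac{n^2t^4}{16G}\Big)\le e^{1/16}.
\]
The total variation distance is below $1/2$, and so $R\gtrsim\min\{\tau,\sqrt r/n\}$.

\medskip\noindent\textit{Step 4: exact confounding when $c>1/2$.}
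Take the target $\theta_a$. By Gauss--Hermite quadrature, there is a finitely supported distribution whose first $2J\ge4$ moments are standard normal. Let $Z\ge1$ bound its support. Independently for each cell, draw $\zeta\in\mathbb R^J$ with independent coordinates from this distribution, and let $\bar\zeta$ be their average. Put $\nu:=1/(8Z)$ and, for $0<t\le\nu$, define
\[
\xi^-:=\nu(\zeta-\bar\zeta\one),\qquad \xi^+:=\sqrt{\nu^2+t^2}\,(\zeta-\bar\zeta\one)+t\bar\zeta\one.
\]
All entries are at most $1/2$ in absolute value. Under prior 0, the movers' mean wages in periods 1 and 2 are $(\xi^-,\xi^+)$. Under prior 1, they are $(\xi^+,\xi^-)$. Stayers have mean zero under both priors.

These means are of the form \eqref{model}. Take the period-1 means as the worker effects. The wage changes are plus or minus
\[
\xi^+-\xi^-=t\bar\zeta\one+\big(\sqrt{\nu^2+t^2}-\nu\big)(\zeta-\bar\zeta\one).
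\]
The first term is common to the cell's movers and is the firm effect. The entries of the second are at most $8Z^2t^2\le1/8$ in absolute value. By \eqref{free}, they are the values of some $f\in\mathcal H^s$ that vanishes at the stayers' covariates, provided that
\begin{equation}\label{tsmall}
8Z^2t^2\le c_2\epsilon.
\end{equation}
Also $\|X\beta\|_\infty\le1/2+1/8\le1$.

Given the means, let the $y_i\in\{-1,1\}$ be independent with $\E[y_i]=\mu_i$. The errors satisfy $\sigma_i^2\ge3/4$ and $|e_i|\le3/2$, so both priors are supported on $\Theta$.

We claim that the two priors induce the same law of $y$. Cells are independent, so consider one cell. The probability of an outcome is the prior expectation of $\prod_i(1+y_i\mu_i)/2$. It is determined by the expectations of products of \emph{distinct} coordinates of $\mu$. Each nonzero product is a polynomial in $\zeta$ of degree at most $2J$, so its expectation is the same as for standard normal $\zeta$. By Isserlis' formula, it then depends only on the off-diagonal entries of the prior covariance matrix of $\mu$. With $\Pi:=I_J-\one\one'/J$,
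\[
\var[\xi^-]=\nu^2\Pi,\qquad \var[\xi^+]=\nu^2\Pi+t^2I_J,\qquad \cov[\xi^-,\xi^+]=\nu\sqrt{\nu^2+t^2}\,\Pi.
\]
Exchanging $\xi^-$ and $\xi^+$ therefore changes only diagonal entries. This proves the claim.

\medskip\noindent\textit{Step 5: separation of the targets.}
Under prior 0, the mover effects sum to zero in each cell, so $\theta_a=0$. Under prior 1, each $\bar a_g$ is $t$ times an average of $Jm$ independent coordinates. Their first four moments are normal, so
\begin{equation}\label{thetamom}
\Gamma:=\E[\theta_a]=\frac rG\cdot\frac{t^2}{Jm}=\frac{4rt^2}{n},\qquad \var[\theta_a]=\frac{2\Gamma^2}r.
\end{equation}
Choose $t$ so that $\Gamma=c_3\min\{\tau,\epsilon r/n\}$. Then $t^2\le c_3\epsilon/4$. A small enough constant $c_3\le1/24$ ensures both $t\le\nu$ and \eqref{tsmall}.

The Paley--Zygmund inequality gives $\Pr(\theta_a\ge\Gamma/2)\ge1/12$, and Markov's inequality gives $\Pr(\theta_a>\tau)\le1/24$. So prior 1 puts mass at least $1/24$ on points of $\Theta(\tau)$ with $\theta_a\ge\Gamma/2$. Bounding the probability of $\{\check\theta\ge\Gamma/4\}$ under each prior, and using Step 4,
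\[
\frac1{24}\Big(1-\frac{16R^2}{\Gamma^2}\Big)\le\Pr(\check\theta\ge\Gamma/4)\le\frac{16R^2}{\Gamma^2}.
\]
Hence $R\ge\Gamma/20\gtrsim\min\{\tau,\epsilon r/n\}$.

The supremum over regular designs covers both targets. It is therefore at least the largest of the bounds from Step 3 and, when $c>1/2$, Step 5. This is $\gtrsim\min\{\tau,\omega_n+\eta_n\}$. \hfill$\square$

\paragraph{Proof of Theorem \ref{thm:iff}.}
Let $V$ now denote $\var[\hat\theta_c]$. By (R2) and Lemma \ref{lem:bias}, $\sqrt V\gtrsim\sqrt r/n$.

\medskip\noindent\textit{Part (a).}
Condition (ii) of Theorem \ref{thm:clt} follows from (R2) and $r\to\infty$. Since $\tau\ge\sqrt r/n$, we have $\omega_n\le2\tau$. So $\eta_n=o(\omega_n)$ implies $\epsilon=o(\sqrt\tau)$. Lemma \ref{lem:bias} then gives $\sqrt V\lesssim\omega_n+\epsilon/\sqrt n\lesssim\omega_n$. By \eqref{Dreg}, the relevant one of $\Delta$ and $\Delta_H$ is $O(\eta_n)$.

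It suffices to check condition (iii) along subsequences on which $\sqrt n\,\epsilon$ either tends to zero or stays bounded away from zero. In the first case, $\delta\to0$. In the second, $\sqrt{\tau/n}=O(\epsilon\sqrt\tau)=o(\omega_n)$. Then $\omega_n=O(\sqrt r/n)=O(\sqrt V)$, and so $\eta_n=o(\sqrt V)$. In both cases (iii) holds and Theorem \ref{thm:clt} applies.

\medskip\noindent\textit{Part (b).}
Use the design of Step 2 with either target. The basis is fitted separately in cells of size $N$, so $\|u\|_\infty\le\sqrt N$ and $\|\mu_0\|_\infty=O(1)$. By \eqref{Bform}, the absolute row sums of $B$ are $O(1/n)$. The same holds for $MD$, since $M$ is block diagonal with blocks of size $N$. Thus $\|C\mu_0\|_\infty=O(1/n)$, and likewise for $C_H\mu_0=B\mu_0$. As $V\gtrsim r/n^2$ and $r\to\infty$, condition (i) holds throughout $\Theta(\tau)$.

Along some subsequence, either $\epsilon\sqrt\tau/\omega_n$ is bounded away from zero, or $c>1/2$ and $\epsilon r/(n\omega_n)$ is. Recall that $\tau\ge\omega_n/2$.

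In the first case, take the target $\theta_\psi$. The two points of Step 3 with identical laws have targets that differ by at least a constant times $\omega_n$.

In the second case, take the target $\theta_a$ and the priors of Steps 4 and 5, for which $\Gamma$ is at least a constant times $\omega_n$. By \eqref{thetamom}, $\theta_a/\Gamma\to1$ in probability under prior 1. Hence $\Gamma/2\le\theta_a\le\tau$ with probability tending to one, while $\theta_a=0$ under prior 0.

In both cases Lemma \ref{lem:no} applies. \hfill$\square$

\end{document}
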